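# On the Limits of the Flatness Advantage in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Wu, Yuan and Sayed argued that consensus and diffusion favor flatter minima than centralized training, at a cost in excess risk. This paper determines how large the advantage can be. At a given step size, each algorithm has a ceiling on the sharpness of the minima at which it is mean-square stable. We call the ratio of the centralized ceiling to the decentralized one the *flatness gain*, and obtain three results. First, for every positive semidefinite combination matrix $A$ on $K$ agents, the largest gain over all locally convex data lies between $\Theta/2$ and $8\Theta$, where
$$\Theta^2=1+\max_k\sum_n\big(K[A^n]_{kk}-1\big)^2 .$$
The sum starts at $n=0$ for consensus and at $n=1$ for diffusion. On a ring with neighbor weight $a$, the largest gain is $(1+o(1))K\sqrt{\log K/(2\pi a)}$. Second, we find the largest gain on vertex-transitive graphs when all agents hold the same data. On the ring it has order $K^{2/3}$. Third, the gain need not cost any excess risk. We construct a nonconvex problem on the ring where all three algorithms converge almost surely to global minimizers, and the decentralized ones are flatter by a factor of order at least $K\sqrt{\log K}$.

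## I. Introduction and related works

A group of agents can minimize a sum of risks by sending gradients to a server, or by exchanging iterates over a graph with the consensus or diffusion strategy. The decentralized strategies often end at flatter minima. Cao et al. [1] explain this by expanding the excess risk near a minimizer, for a small step size $\mu$ and nearly equal local Hessians. Heterogeneous gradients add a term of order $\mu^2$, which is larger for consensus than for diffusion. They read this term both as faster escape from sharp minima and as worse optimization. It vanishes when the agents share the minimizer.

In that regime a fixed minimum is stable for all three algorithms, so the expansion does not say how much flatter decentralization can force a minimum to be. We answer this question by comparing the thresholds at which a minimum becomes unstable. We assume neither a small step size nor similar Hessians. The answer depends on how the gradient noise varies with the iterate, an effect whose role in networks is left open in the conclusion of [1].

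**Notation.** Boldface marks random quantities in the main text. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean (or spectral) and Frobenius norms. The vector $e_k$ is the $k$-th basis vector, and $\preceq$ is the semidefinite order. We write $f\asymp g$ when $f/g$ lies between two positive constants.

### A. Related works

For a single agent, selection of flat minima by dynamical stability goes back to Wu, Ma and E [2], and Wu and Su [3] derived bounds on the Hessian trace from it. Exact mean-square criteria are due to Ma and Ying [4] and to Mulayoff and Michaeli [5]. Lemma III.3 adapts their second-moment argument to networks.

For networks, Zhu et al. [6] relate disagreement to sharpness-aware minimization. Wang and Johansson [7] compute its variance when the agents share a Hessian, and Versini et al. [8] expand the stationary law in the step size. Tu and Sayed [9] compare the stability of consensus and diffusion with that of non-cooperating agents, and Gürbüzbalaban et al. [10] compare tail indices.

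The closest work is by Vogels, Hendrikx and Jaggi [11]. They solve diffusion exactly for identical isotropic Gaussian data, and give sufficient step sizes for convex losses in terms of smoothness constants. The lower bound in Theorem III.7 is essentially their computation. Our upper bound there shows that no other shared data set gives a gain of larger order. We know of no earlier matching bounds on the ratio of centralized to decentralized thresholds over arbitrary data.

### B. Contribution

(1) We determine the largest flatness gain of consensus and diffusion on every graph, up to universal constants (Theorem III.5). On the ring we also find the leading constant (Corollary III.6).

(2) We determine its order for identical data on vertex-transitive graphs (Theorem III.7).

(3) We show that the order $K\sqrt{\log K}$ is attained by the true nonlinear iterates, almost surely and at zero limiting excess risk (Theorem IV.1). All agents have the same risk in this example, so the terms that separate the algorithms in [1] are zero.

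## II. Problem statement

### A. Empirical risk minimization

Each of $K\ge2$ agents holds a finite data set. The network minimizes
$$J(w)=\frac1K\sum_{k=1}^KJ_k(w),\qquad J_k(w)=\frac1{N_k}\sum_{i=1}^{N_k}Q_k(w;x_{k,i}),$$
over $w\in\mathbb R^M$. The losses are twice continuously differentiable.

### B. Stochastic gradient algorithms

At each iteration, every agent independently draws $B$ samples with replacement and evaluates the mini-batch gradient at its own iterate. Stack the iterates in $\boldsymbol W_n$ and these gradients in $\widehat{\boldsymbol\nabla}_n$. With $\mathcal A=A\otimes I_M$, the algorithms are
$$\boldsymbol W_n=\mathcal A\boldsymbol W_{n-1}-\mu\mathcal A^\nu\widehat{\boldsymbol\nabla}_n .$$
Here $\nu=0$ gives **consensus** and $\nu=1$ gives **diffusion**. The **centralized** method is diffusion with $A=\mathbb 1\mathbb 1^{\sf T}/K$.

### C. Escape from local minima

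Fix a local minimizer $w^\star$ of $J$. Let $\boldsymbol H_{k,n}$ be the mini-batch Hessian of agent $k$ at $w^\star$, and put
$$H_k=\mathbb E\boldsymbol H_{k,n},\quad \bar H=\frac1K\sum_kH_k,\quad \boldsymbol{\mathcal H}_n=\mathrm{diag}\{\boldsymbol H_{k,n}\},\quad \mathcal H=\mathrm{diag}\{H_k\}.$$
Replace each loss by its quadratic expansion at $w^\star$. The error $\widetilde{\boldsymbol W}_n=\mathrm{col}\{w^\star-\boldsymbol w_{k,n}\}$ then satisfies
$$\widetilde{\boldsymbol W}_n=(\mathcal A-\mu\mathcal A^\nu\boldsymbol{\mathcal H}_n)\widetilde{\boldsymbol W}_{n-1}+\mu\mathcal A^\nu\boldsymbol g_n,\tag{1}$$
where $\boldsymbol g_n$ stacks the mini-batch gradients at $w^\star$. This is the short-term model of [1], with the gradient noise expanded to first order in the error. It is exact for least squares. In this model, the escaping efficiency of [1] is $\mathrm{ER}_n=\frac1{2K}\mathbb E\|\widetilde{\boldsymbol W}_n\|^2_{I\otimes\bar H}$.

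**Definition II.1 (Retention).** An algorithm *retains* $w^\star$ if every solution of (1) with $\boldsymbol g_n$ set to zero tends to zero in mean square. $\square$

Under the assumptions below, each algorithm retains $w^\star$ exactly on an interval $0<\mu<\mu_{\rm alg}$. On this interval $\mathrm{ER}_n$ is bounded. For $\mu>\mu_{\rm alg}$, some homogeneous solution grows exponentially in mean square. Then $\mathrm{ER}_n$ exceeds every risk barrier from some starting points arbitrarily close to $w^\star$.

### D. Flatness metrics

As in [1], we measure sharpness by $\mathrm{Tr}(\bar H)$. Multiplying all sample Hessians by $c$ divides $\mu_{\rm alg}$ by $c$. Among such rescalings of a given minimum, an algorithm therefore retains exactly those with trace below the ceiling $\mu_{\rm alg}\mathrm{Tr}(\bar H)/\mu$.

**Definition II.2 (Flatness gain).** The *gain* of a decentralized strategy at $w^\star$ is the ratio of ceilings $\mu_{\rm cen}/\mu_{\rm alg}$. $\square$

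Any norm of $\bar H$ gives the same ratio. The gain compares the flatness that stability enforces. A particular run may end well below its ceiling.

## III. Flatness gain of multi-agent learning

### A. Modeling conditions

**Assumption III.1 (Combination matrix).** The matrix $A$ is symmetric, doubly stochastic and positive semidefinite, and its graph is connected. $\square$

We denote its eigenvalues by $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_K\ge0$. Any matrix allowed in [1] satisfies the assumption after replacing $A$ by $(I+A)/2$. Lemma III.4 discusses negative eigenvalues.

**Assumption III.2 (Local convexity).** We have $\bar H\succ0$, and $H_k\succeq0$ for all $k$. $\square$

The second condition holds when $w^\star$ minimizes every $J_k$. It also follows from the assumption $\|H_k-\bar H\|\le\epsilon$ of [1] when $\epsilon\le\lambda_{\min}(\bar H)$.

For fixed $A$, $\nu$ and $B$, let $\Gamma$ be the supremum of the gain over all dimensions and all data satisfying Assumption III.2.

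### B. Gradient noise and retention

The noise enters through the quadratic forms
$$\mathcal N_k(Z)=\mathbb E\,\mathrm{Tr}\big[(\boldsymbol H_{k,n}-H_k)Z(\boldsymbol H_{k,n}-H_k)Z\big].$$
Let $\mathcal U$ be the range of $\mathcal A^\nu$. On $\mathcal U$, define
$$\mathcal P=\mathcal A^{-\nu}(I+\mathcal A),\qquad \mathcal L=\mathcal A^{-\nu}(I-\mathcal A).$$
Call a $KM\times KM$ matrix $X$ *admissible* if $X\succeq0$, $X\neq0$, and its range lies in $\mathcal U$. Write $X_{kk}$ for its diagonal blocks.

**Lemma III.3 (Retention criterion).** *The algorithm retains $w^\star$ if and only if every admissible $X$ satisfies*
$$\mu^2\sum_k\mathcal N_k(X_{kk})<\mathrm{Tr}\big[(\mathcal P-\mu\mathcal H)X(\mathcal L+\mu\mathcal H)X\big].\tag{2}$$
*The step sizes with this property form an interval $(0,\mu_{\rm alg})$. For $\mu>\mu_{\rm alg}$, the second-moment recursion has spectral radius greater than one.*

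**Lemma III.4 (Ordering).** *We have $\mu_{\rm con}\le\mu_{\rm dif}\le\mu_{\rm cen}$. If instead $A$ has a negative eigenvalue, with $\lambda_K>-1$, the following hold.*

*(a) Diffusion can retain a minimum that the centralized method does not, with arbitrarily small Hessian disagreement.*

*(b) With $A'=(I+A)/2$, consensus satisfies $(\min_ka_{kk})\,\mu_{\rm con}(A')\le\mu_{\rm con}(A)\le2\mu_{\rm con}(A')$.*

*Proof of both lemmas.* See Appendix A. $\square$

By (a), semidefiniteness is necessary for the ordering proposed in [1] to extend to stability thresholds. By (b), our bounds on the gain of consensus also apply, up to constants, to Metropolis weights on graphs of bounded degree.

### C. Network performance analysis

Let $q_n(k)=K[A^n]_{kk}-1\ge0$, and define
$$T=\max_k\sum_{n\ge\nu}q_n(k)^2,\quad g=\max_k\sum_{n\ge\nu}q_n(k),\quad q=\max_kq_\nu(k),\quad \Theta=\sqrt{1+T}.$$

**Theorem III.5 (Largest flatness gain).** *Under Assumptions III.1 and III.2, for both strategies and every batch size,*
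$$\frac\Theta2\;\le\;\Gamma\;\le\;\sqrt{T+2g}+\sqrt{2g}+2q+3\;\le\;8\Theta.\tag{3}$$
*The lower bound already holds for scalar least-squares problems in which $w^\star$ fits every sample.*

*Proof.* See Appendix B. $\square$

The form of $T$ has a simple explanation. A Hessian fluctuation at agent $k$ injects an error proportional to that agent's current error. After $n$ averaging steps, a fraction $[A^n]_{kk}$ of it is at agent $k$, where it feeds later fluctuations. Uncorrelated injections add in variance, which produces a sum of squares. Diffusion averages each injection before the next gradient evaluation, so it lacks the term $n=0$.

The difficulty in the upper bound is that the centralized criterion tests all the forms $\mathcal N_k$ on one matrix, whereas (2) tests them on $K$ different matrices. We construct a single matrix that dominates every $X_{kk}$, with no loss depending on the dimension.

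**Corollary III.6 (Ring).** *Fix $0<a<1/4$ and give the ring the weights $(a,1-2a,a)$. For both strategies, as $K\to\infty$,*
$$\Gamma=(1+o(1))\,K\sqrt{\frac{\log K}{2\pi a}}.$$
*A fraction $1/\sqrt2-o(1)$ of this gain is attained with $J_1=\dots=J_K$.*

*Proof.* See Appendix C. $\square$

The logarithm is due to sampling. Without noise, (2) reduces to $\mu\mathcal H\prec\mathcal P$, and (9) below bounds the gain by $2K$. If also $\|H_k-\bar H\|\le\epsilon$, then $\mathcal P\succeq2^\nu I$ bounds it by $2^{1-\nu}(1+\epsilon/\|\bar H\|)$. With full batches and the Hessian assumption of [1], decentralization therefore lowers the ceiling by at most a constant factor.

Agents with equal risks may still have different sampling noise. Let $\Gamma_{\rm id}$ be the supremum of the gain when they have the same loss and the same data set. Let $\Lambda\in[1,K]$ be the unique solution of
$$\Lambda=\sum_{j=1}^K\frac{\lambda_j^{2\nu}}{\lambda_j^{2\nu}+\Lambda(1-\lambda_j^2)},\qquad 0^0=1.\tag{4}$$

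**Theorem III.7 (Identical data).** *Suppose also that $[A^n]_{kk}$ is independent of $k$ for every $n$, as on a vertex-transitive weighted graph. Then $\Lambda/2\le\Gamma_{\rm id}\le4\Lambda$.*

*Proof.* See Appendix D. $\square$

## IV. Flatness without an optimization penalty

Mean-square instability of a local model can be caused by rare events, and it does not say where the iterates go. The next result concerns the algorithms themselves.

Write $w=(\theta,u)\in\mathbb R\times\mathbb R^M$ and consider the losses
$$Q_k(w;x_{k,i})=\tfrac12e^\theta u^{\sf T}S_{k,i}u,\qquad S_{k,i}\succeq0,\qquad \frac1{N_k}\sum_iS_{k,i}=I.\tag{5}$$
Every agent has the nonconvex risk $\frac12e^\theta\|u\|^2$. The global minimizers are the points $(\theta,0)$, with Hessian trace $Me^\theta$.

**Theorem IV.1 (Flatter minima at zero excess risk).** *Let $A\succ0$ satisfy Assumption III.1, and let $B=1$ and $\mu=\lambda_K/4$. There are finite data sets of the form (5) such that the following holds whenever all agents start at $(0,u_0)$ with $u_0\ne0$.*

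*(a) Under either decentralized strategy, all agents converge almost surely to a common global minimizer with Hessian trace at most $2M\mu^\circ/\mu$. Here $\mu^\circ\le1/(K\max_ka_{kk}^\nu)$ on every graph, and $\mu^\circ=O\big(1/(K\sqrt{\log K})\big)$ on the ring of Corollary III.6.*

*(b) With any constant step size in $(0,1/2]$, the centralized method converges almost surely to a global minimizer whose expected Hessian trace is at least $Me^{-\|u_0\|^2}$.*

*Proof.* See Appendix E. $\square$

Small $u_0$ corresponds to the pretrained initialization studied in [1]. Larger constant step sizes for the centralized method can be excluded by adding a coordinate $\zeta$ and the term $2\zeta^2$ to every loss. The decentralized runs still converge, while from $\zeta\ne0$ the centralized method diverges for every step size above $1/2$.

The theorem does not contradict the small-step expansions of [1]. It shows that the trade-off they describe is not a general constraint on decentralized learning.

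## V. Results for standard topologies

Table I evaluates Theorems III.5 and III.7. In the first three rows the weights are vertex-transitive and $\lambda_K$ is bounded away from zero. The entries follow from $1-\lambda_j\asymp(j/K)^{2/d}$ for $j\ge2$ on the $d$-dimensional torus, and from $1-\lambda_2\asymp1$ on expanders. The last two rows use $A=aI+(1-a)\mathbb 1\mathbb 1^{\sf T}/K$ with $0\le a\le1/2$.

**Table I. Order of the largest flatness gain.**

| Graph | Strategy | Arbitrary data | Identical data |
|---|---|---|---|
| Ring | both | $K\sqrt{\log K}$ | $K^{2/3}$ |
| Two-dimensional torus | both | $K$ | $\sqrt{K\log K}$ |
| Expander | both | $K$ | $\sqrt K$ |
| Complete | consensus | $K$ | $\sqrt K$ |
| Complete | diffusion | $1+aK$ | $1+a\sqrt K$ |

The spectral gaps of a ring and an expander differ by a factor of order $K^2$, but their largest gains differ only by $\sqrt{\log K}$. On dense graphs, consensus and diffusion can differ by a factor of order $K$.

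## VI. Conclusion

The return probabilities of the combination matrix determine, up to universal constants, how much flatter decentralization can force a stable minimum to be. On the ring, the full order is realized at zero limiting excess risk.

We have not found the exact constant on general graphs, or the largest gain of diffusion when $A$ has negative eigenvalues. The problem in Theorem IV.1 is a very high-dimensional construction, and we make no claim about the gain on practical data.

## Appendix A. Proof for Lemmas III.3 and III.4

We repeatedly use that $\mathrm{Tr}(UXVX)\ge0$ when $U,V\succeq0$ and $X$ is symmetric.

**The criterion.** After one step, a homogeneous solution of (1) lies in $\mathcal U$. Substituting $\widetilde W_n=\mathcal A^{\nu/2}y_n$ gives $y_n=C_ny_{n-1}$ on $\mathcal U$, with the i.i.d. symmetric matrices
$$C_n=\mathcal A-\mu\mathcal A^{\nu/2}\boldsymbol{\mathcal H}_n\mathcal A^{\nu/2}.$$
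Retention means that $\mathcal T(Y)=\mathbb E[C_nYC_n]$ has spectral radius $\rho<1$ on symmetric matrices.

The map $\mathcal T$ is self-adjoint for the trace inner product, and $\langle Y,\mathcal TY'\rangle\ge0$ for $Y,Y'\succeq0$. Splitting $Y$ into positive and negative parts gives $|\langle Y,\mathcal TY\rangle|\le\langle|Y|,\mathcal T|Y|\rangle$. Hence $\rho$ is the largest Rayleigh quotient over $Y\succeq0$, and it has a positive semidefinite eigenvector.

Put $X=\mathcal A^{\nu/2}Y\mathcal A^{\nu/2}$ and $U=\mathcal A^{1-\nu}-\mu\mathcal H$. Independence across agents gives
$$\|Y\|_F^2=\mathrm{Tr}(\mathcal A^{-\nu}X\mathcal A^{-\nu}X),\qquad \langle Y,\mathcal TY\rangle=\mathrm{Tr}(UXUX)+\mu^2\sum_k\mathcal N_k(X_{kk}).$$
The difference of the two traces is the right side of (2). This proves the criterion.

For fixed $Y\succeq0$, the function $\mu\mapsto\langle Y,\mathcal TY\rangle-\|Y\|_F^2$ is convex and is nonpositive at zero. The retaining step sizes therefore form an open interval $(0,\mu_{\rm alg})$, which is nonempty by Appendix B. At $\mu_{\rm alg}$ the function is nonnegative for some nonzero $Y\succeq0$. By convexity it is positive afterwards, so $\rho>1$.

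Retention also forces $\|\mathbb EC_n\|<1$, that is,
$$\mathcal P-\mu\mathcal H\succ0\quad\text{and}\quad\mathcal L+\mu\mathcal H\succ0\quad\text{on }\mathcal U.\tag{6}$$

**The ordering.** For $X=\mathbb 1\mathbb 1^{\sf T}\otimes Z$, condition (2) reads
$$\mu^2\sum_k\mathcal N_k(Z)<K^2F_\mu(Z),\qquad F_\mu(Z)=\mathrm{Tr}\big[(2I-\mu\bar H)Z\,\mu\bar HZ\big].\tag{7}$$
This is exactly the centralized criterion, so $\mu_{\rm alg}\le\mu_{\rm cen}$.

Next, suppose two algorithms satisfy $\mathcal U\subseteq\mathcal U'$, with $\mathcal P\succeq c\mathcal P'$ and $\mathcal L\succeq c\mathcal L'$ on $\mathcal U$. By (2) and (6), retention by the primed algorithm at $\mu$ implies retention by the other at $c\mu$. Taking $c=1$ gives $\mu_{\rm con}\le\mu_{\rm dif}$.

For (b), note that the consensus criterion did not use $A\succeq0$. With $a=\min_ka_{kk}$, Gershgorin's theorem gives $I+A\succeq2aI\succeq a(I+A')$. Also, $I+A'\succeq(I+A)/2$ and $I-A'=(I-A)/2$. Apply the comparison in both directions.

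For (a), let $Av=\lambda v$ with $\lambda<0$ and $\|v\|=1$. Take $M=1$, no noise, and $H_k=1+\delta v(k)/2$. Then $\mu_{\rm cen}=2$. At $\mu=2$ the diffusion matrix is $-A(I+\delta\,\mathrm{diag}\,v)$. Second-order perturbation of the simple eigenvalue $1$ of $A$ shows that, for small $\delta\ne0$, its spectral radius is
$$1+\frac{\delta^2\lambda}{K(1-\lambda)}+O(\delta^3)<1.$$
By continuity, diffusion also retains $w^\star$ at some $\mu>2$. $\square$

## Appendix B. Proof for Theorem III.5

### A. Preliminary estimates

Let $v_j$ be orthonormal eigenvectors of $A$, with $v_1=\mathbb 1/\sqrt K$. When $\nu=1$, omit the indices with $\lambda_j=0$. Expand an admissible matrix as $X=\sum_{i,j}v_iv_j^{\sf T}\otimes\hat X_{ij}$, and put
$$\omega_{ij}=\frac{1-\lambda_i\lambda_j}{(\lambda_i\lambda_j)^\nu},\qquad \mathcal E(X)=\mathrm{Tr}(\mathcal PX\mathcal LX)=\sum_{i,j}\omega_{ij}\|\hat X_{ij}\|_F^2,$$
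$$\mathcal D(X)=\mu\,\mathrm{Tr}(X\mathcal HX).$$
For $(i,j)\ne(1,1)$ we have $1/\omega_{ij}=\sum_{n\ge\nu}(\lambda_i\lambda_j)^n$. Assumption III.2 gives $\mathcal E+\mathcal D>0$.

Let $\mathcal R(X)$ denote the right side of (2). Since $\mathcal P\succeq I$,
$$\mathcal R\le\mathcal E+\|\mathcal P\|\mathcal D,\qquad \mathcal R>(1-\beta)(\mathcal E+\mathcal D)\ \text{ if }\mu\mathcal H\prec\beta\mathcal P\text{ and }\beta\le1.\tag{8}$$

For vectors or matrices $z_j$ and weights $c_j>0$, the Cauchy–Schwarz inequality gives
$$\sum_k\Big\|H_k^{1/2}\sum_jv_j(k)z_j\Big\|_F^2\le K\|\bar H\|\Big(\max_k\sum_j\frac{v_j(k)^2}{c_j}\Big)\sum_jc_j\|z_j\|_F^2.\tag{CS}$$
This is a form of Schur's bound for Hadamard products. Taking $c_j=(1+\lambda_j)/\lambda_j^\nu$ yields
$$\mathcal H\preceq\big(\tfrac12+q\big)\|\bar H\|\,\mathcal P\quad\text{on }\mathcal U.\tag{9}$$

### B. Upper bound

Set $R=\sqrt{T+2g}+\sqrt{2g}$ and $\kappa=R+2q+3$. Suppose the centralized method retains $w^\star$ at $\mu'=\kappa\mu$. We verify (2) at $\mu$.

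By (6), $\mu'\|\bar H\|<2$. Thus $F=F_{\mu'}$ is a nonnegative quadratic form on symmetric matrices, and
$$F(Z)\le2\mu'\,\mathrm{Tr}(Z\bar HZ),\qquad F(Y)\le\|Y\|_F^2\ \text{ for }Y\succeq0.\tag{10}$$
The second bound follows from $F(Y)=\|Y\|_F^2-\mathrm{Tr}[(I-\mu'\bar H)Y(I-\mu'\bar H)Y]$.

*Step 1: one matrix dominates all diagonal blocks.* Let $Z=\hat X_{11}/K$, so that
$$X_{kk}-Z=\sum_{(i,j)\ne(1,1)}v_i(k)v_j(k)\hat X_{ij}.$$
The coefficients satisfy
$$\sum_{(i,j)\ne(1,1)}\frac{v_i(k)^2v_j(k)^2}{\omega_{ij}}=\sum_{n\ge\nu}\Big([A^n]_{kk}^2-\frac1{K^2}\Big)\le\frac{T+2g}{K^2}.$$
Apply Cauchy–Schwarz to $\|(X_{kk}-Z)x\|^2$ for each vector $x$. This gives $(X_{kk}-Z)^2\preceq Y^2$, where
$$Y=\Big(\frac{T+2g}{K^2}\sum_{i,j}\omega_{ij}\hat X_{ij}^{\sf T}\hat X_{ij}\Big)^{1/2}$$
does not depend on $k$. The square root is operator monotone: $0\preceq U\preceq V$ implies $U^{1/2}\preceq V^{1/2}$ [12, Ch. V]. Hence $X_{kk}-Z\preceq|X_{kk}-Z|\preceq Y$, and
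$$0\preceq X_{kk}\preceq Z+Y\ \text{ for all }k,\qquad K^2\|Y\|_F^2=(T+2g)\mathcal E.\tag{11}$$

*Step 2: the average block.* Let $G=X(\mathbb 1\otimes I_M)/K$, with blocks $G_k$. Then
$$\sum_k\|H_k^{1/2}G_k\|_F^2\le\frac{\mathcal D}{\mu K},\qquad G_k-Z=\frac1{\sqrt K}\sum_{i\ge2}v_i(k)\hat X_{i1}.$$
We have $\sum_{i\ge2}v_i(k)^2/\omega_{i1}\le g/K$. By symmetry of $X$, also $\sum_{i\ge2}\omega_{i1}\|\hat X_{i1}\|_F^2\le\mathcal E/2$. Thus (CS) gives
$$\sum_k\|H_k^{1/2}(G_k-Z)\|_F^2\le\frac{g\,\mathcal E}{K\mu'}.$$
Since $K\,\mathrm{Tr}(Z\bar HZ)=\sum_k\|H_k^{1/2}Z\|_F^2$, the triangle inequality and (10) give
$$K\sqrt{F(Z)}\le\sqrt{2\kappa\mathcal D}+\sqrt{2g\mathcal E}.\tag{12}$$

*Step 3: conclusion.* Each $\mathcal N_k$ is monotone on the semidefinite cone. Apply (7) at $\mu'$ to $Z+Y$, and then use (10)–(12):
$$\begin{aligned}\mu^2\sum_k\mathcal N_k(X_{kk})&\le\frac{K^2}{\kappa^2}F(Z+Y)\le\frac{K^2}{\kappa^2}\Big(\sqrt{F(Z)}+\sqrt{F(Y)}\Big)^2\\&\le\Big(\sqrt{\frac{2\mathcal D}\kappa}+\frac R\kappa\sqrt{\mathcal E}\Big)^2\le\Big(\frac2\kappa+\frac{R^2}{\kappa^2}\Big)(\mathcal E+\mathcal D)\le\frac{R+2}\kappa(\mathcal E+\mathcal D).\end{aligned}$$
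By (9), we may take $\beta=(1+2q)/\kappa$ in (8). Since $1-\beta=(R+2)/\kappa$, condition (2) holds. Therefore $\Gamma\le\kappa$.

*Step 4: comparison with $\Theta$.* The sequence $q_n(k)=K\sum_{j\ge2}v_j(k)^2\lambda_j^n$ is nonincreasing, and
$$q_{2n}(k)\le\lambda_2^nq_n(k)\le\frac1K\sum_\ell q_n(\ell)q_n(k).$$
Cauchy–Schwarz gives $\sum_{n\ge\nu}q_{2n}(k)\le T$, so $g\le2T+q$. Also $q\le\sqrt T$. Therefore $\kappa\le(4+\sqrt5)\sqrt T+4\le8\Theta$.

### C. Lower bound

Take $M=1$ and losses $\frac12hw^2$ with sample curvatures $h\ge0$. Then $\mathcal N_k(Z)=\sigma_k^2Z^2$, where $\sigma_k^2$ is the variance of the mini-batch curvature. Any mean $H_k>0$ and variance $\sigma_k^2$ can be realized with a sufficiently large number $N$ of samples:
$$h=H_k+\sigma_k\sqrt{B(N-1)}\ \text{ for one sample},\qquad h=H_k-\sigma_k\sqrt{B/(N-1)}\ \text{ for the others}.\tag{13}$$

Lemma III.4 gives $\Gamma\ge1$, so assume $T>0$. Let $k$ attain the maximum defining $T$, and put $\tau=T/K^2$. The matrix
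$$Y=\sum_{n\ge\nu}(A^ne_k-\mathbb 1/K)(A^ne_k-\mathbb 1/K)^{\sf T}$$
has coefficients $v_i(k)v_j(k)/\omega_{ij}$ for $i,j\ge2$, and no others. Hence $Y\mathbb 1=0$ and $Y_{kk}=\mathcal E(Y)=\tau$.

For each $\ell$, let $X^{(\ell)}=(I-\mathbb 1e_\ell^{\sf T})Y(I-e_\ell\mathbb 1^{\sf T})$. This matrix is admissible, it satisfies $X^{(\ell)}e_\ell=0$, and
$$X^{(\ell)}_{kk}=\tau-2Y_{k\ell}+Y_{\ell\ell},\qquad \mathcal E(X^{(\ell)})=\tau+2K\,e_\ell^{\sf T}Y\mathcal LYe_\ell.$$
Averaged over $\ell$, the first quantity is at least $\tau$, and the second is $\tau+2\,\mathrm{Tr}(Y\mathcal LY)\le3\tau$. By Jensen's inequality, some $X=X^{(\ell)}$ satisfies
$$X_{kk}^2\ge\frac\tau3\,\mathcal E(X)>0.$$
In particular, $\ell\ne k$.

Put all the noise at agent $k$ and almost all the curvature at agent $\ell$:
$$H_k=\delta,\qquad\sigma_k^2=K^2,\qquad H_\ell=K-\delta,\tag{14}$$
with all other means and variances zero. By (7), $\mu_{\rm cen}=1$. The left side of (2) is at least $\mu^2T\mathcal E(X)/3$. The right side tends to $\mathcal E(X)$ as $\delta\to0$, because $Xe_\ell=0$.

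Thus any $\mu>\sqrt{3/T}$ violates (2) for small $\delta$. Hence $\Gamma^2\ge\max\{1,T/3\}\ge(1+T)/4$. $\square$

## Appendix C. Proof for Corollary III.6

**Upper bound.** The eigenvalues are $\lambda(2\pi j/K)$, where $\lambda(t)=1-4a\sin^2(t/2)$. The same walk on $\mathbb Z$ has return probability
$$r_n=\frac1\pi\int_0^\pi\lambda(t)^n\,dt=(1+o(1))(4\pi an)^{-1/2}.$$
Clearly $[A^n]_{kk}\ge r_n$. Since $\lambda$ is positive and decreasing on $[0,\pi]$, comparing the sum with the integral gives $q_n(k)\le Kr_n$. For $n\ge K^2$, it follows that $q_n(k)=O(\lambda_2^{\,n-K^2})$, where $1-\lambda_2\asymp K^{-2}$. Therefore
$$q\le K,\qquad g=O(K^2),\qquad T\le(1+o(1))\frac{K^2\log K}{2\pi a}.$$
The upper bound follows from (3).

**Lower bounds.** Let $b_n=A^ne_k$ and $X=\sum_{n=\nu}^mb_nb_n^{\sf T}$. Telescoping gives
$$\mathcal E(X)=X_{kk}-b_{m+1-\nu}^{\sf T}Xb_{m+1-\nu}\le X_{kk},\qquad X_{kk}\ge(1-o(1))\frac{\log m}{4\pi a}.$$
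Suppose $\sigma_k^2=K^2$, and that $\mathcal D(X)=O(1)$ for $\mu\le1/K$. Since $\|\mathcal P\|=O(1)$, (8) shows that (2) fails once $\mu^2K^2X_{kk}^2\ge X_{kk}+O(1)$. As $m\to\infty$, this gives
$$\frac1{\mu_{\rm alg}}\ge(1-o(1))\,K\sqrt{\frac{\log m}{4\pi a}}.\tag{15}$$

First use (14), with $\ell$ at distance $\lfloor K/2\rfloor$ from $k$, and take $m=\lfloor K^2/\log^2K\rfloor$. Hoeffding's inequality gives $b_n(\ell)\le2e^{-c\log^2K}$ for $n\le m$. Thus $\|Xe_\ell\|\to0$, and $\mathcal D=O(1)$ for small enough $\delta$. Now (15) matches the upper bound.

Next take $H_j=1$ for all $j$, with noise $\sigma_k^2=K^2$ at agent $k$ only. All risks equal $w^2/2$, and again $\mu_{\rm cen}=1$. With $m=K$,
$$\mathcal D=\mu\|X\|_F^2=\mu\sum_{n,n'=\nu}^{K}[A^{n+n'}]_{kk}^2=O(\mu K).$$
So (15) gives the second claim. $\square$

## Appendix D. Proof for Theorem III.7

In the notation of Appendix B, equation (4) reads $\Lambda=\sum_j(1+\Lambda\omega_{jj})^{-1}$.

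**Upper bound.** Fix $0<\gamma\le1/\Lambda$. We first show that every $K\times K$ matrix $U=\sum_{i,j}\hat U_{ij}v_iv_j^{\sf T}$ satisfies
$$K\gamma\sum_kU_{kk}^2\le\Lambda\sum_{i,j}(\omega_{ij}+\gamma)\hat U_{ij}^2.\tag{16}$$
The largest ratio of $\sum_kU_{kk}^2$ to the sum on the right is the norm of the matrix
$$\Phi_{k\ell}=\sum_{i,j}\frac{v_i(k)v_j(k)v_i(\ell)v_j(\ell)}{\omega_{ij}+\gamma}.$$
The function $x^\nu/(1-x+\gamma x^\nu)$ has a power series $\sum_nc_nx^n$ with $c_n\ge0$. Hence $\Phi_{k\ell}=\sum_nc_n[A^n]_{k\ell}^2\ge0$. Every row of $\Phi$ sums to
$$\sum_nc_n[A^{2n}]_{kk}=\frac1K\sum_j\frac1{\omega_{jj}+\gamma}\le\frac\Lambda{K\gamma},$$
which proves (16).

Suppose the centralized method retains $w^\star$ at $4\Lambda\mu$. Then $\mu\|\bar H\|<1/(2\Lambda)$. The forms $\mathcal N_k$ are all equal, so (7) and (10), applied to each $X_{kk}$, give
$$\mu^2\sum_k\mathcal N_k(X_{kk})\le\frac K{2\Lambda}\sum_k\mathrm{Tr}(X_{kk}\,\mu\bar H\,X_{kk}).$$
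Diagonalize $\mu\bar H=\mathrm{diag}\{\gamma_r\}$. For each pair $(r,s)$, apply (16) with $\gamma=\gamma_r$ to the matrix of $(r,s)$ entries of the blocks of $X$. Summing bounds the last display by $(\mathcal E+\mathcal D)/2$. By (8) with $\beta=1/2$, condition (2) holds.

**Lower bound.** Take $M=1$, with $H_k=1$ and $\sigma_k^2=K$ for all $k$. Then $\mu_{\rm cen}=1$. Let $\mu=2/\Lambda$ and $X=\sum_jx_jv_jv_j^{\sf T}$, where $x_j=1/(\omega_{jj}+2\mu)$.

The left side of (2) is at least $\mu^2(\sum_jx_j)^2$. The right side is
$$\sum_j\big(\omega_{jj}+2\mu\lambda_j^{1-\nu}-\mu^2\big)x_j^2\le\sum_jx_j.$$
Since $\mu^2\sum_jx_j=\frac4\Lambda\sum_j(4+\Lambda\omega_{jj})^{-1}\ge1$, condition (2) fails. $\square$

## Appendix E. Proof for Theorem IV.1

We first prove convergence for all data of the form (5). We then replace a scalar unstable example by a matrix example in which mean-square growth becomes almost sure growth.

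### A. Convergence

Let $S_j$ be the matrix sampled by agent $j$. Put $s_j=\mu e^{\theta_j}$, $G=\mathrm{diag}\{s_jS_j\}$ and $b_j=\frac12s_ju_j^{\sf T}S_ju_j\ge0$. In stacked form, one iteration is
$$\theta^+=A\theta-A^\nu b,\qquad u^+=(\mathcal A-\mathcal A^\nu G)u.$$
Thus every $\theta_j$ stays nonpositive, and the average $\bar\theta$ decreases by $u^{\sf T}Gu/(2K)$.

Suppose $\bar\theta\to-\infty$. Some power of $A$ has positive entries, so every $\theta_j\to-\infty$, and eventually $\|G\|\le\lambda_K$. From then on, both $\mathcal A-G$ and $I-G$ lie between $0$ and $I$. For either strategy this gives $\|u^+\|^2\le\|u\|^2-u^{\sf T}Gu$. The decrements of $\bar\theta$ are then summable, a contradiction.

Hence $\bar\theta$ has a finite limit $\theta_\infty$, and $b\to0$. Since $\lambda_2<1$, every $\theta_j\to\theta_\infty$, and so $u_j^{\sf T}S_ju_j\to0$. Given the past, $u_j^{\sf T}S_ju_j\ge\|u_j\|^2$ with probability at least $1/N_j$. The conditional Borel–Cantelli lemma therefore gives $u_j\to0$ almost surely.

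The same proof covers the centralized method, viewed as one agent that samples $\frac1K\sum_jS_j$.

### B. A scalar example

Fix $k$ maximizing $a_{kk}$. Let $\xi\in\{\pm1\}^m$ be uniformly random, with its coordinates divided among the agents. Each agent $j\ne k$ owns one coordinate $\xi_j$ and has curvature $h_j=1+\xi_j$. Agent $k$ owns $\log_2N$ coordinates and has the curvature $h_k(\xi)$ in (13), with mean $1$ and variance $K^2$.

Let $\mu^\circ>0$ be the threshold of the chosen strategy on this example. It does not depend on $N$. Test (2) with $X=(A^\nu e_k)(A^\nu e_k)^{\sf T}$. The left side is at least $\mu^2K^2a_{kk}^{4\nu}$, and the right side is at most $\mathrm{Tr}(A^{-\nu}XA^{-\nu}X)=a_{kk}^{2\nu}$. So $\mu^\circ\le1/(Ka_{kk}^\nu)$. On the ring, (15) applies with $m=K$, since additional noise only increases the left side of (2).

If $2\mu^\circ\ge\mu$, part (a) follows from $\theta_\infty\le0$. Otherwise, put $s_{\min}=\mu(2\mu^\circ/\mu)^K$. Choose a power of two $N>K^2$ so large that the large value of $h_k$ is at least $2/s_{\min}$. For $s\in[s_{\min},\mu]^K$, define
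$$C_s(\xi)=A-\sum_js_jh_j(\xi)f_jf_j^{\sf T},\qquad f_j=A^{\nu/2}e_j.$$

*Each $C_s(\xi)$ is invertible.* Every $s_jh_j$ is at most $\lambda_K/2$, except that possibly $s_kh_k\ge2$. For diffusion, $C_s=A^{1/2}\mathrm{diag}\{1-s_jh_j\}A^{1/2}$, which is invertible. For consensus, $C_s\succ0$ outside the exceptional case. In that case, $C_s$ is positive definite on $e_k^\perp$ and has a negative diagonal entry. It then has $K-1$ positive eigenvalues and one negative eigenvalue.

*A positive definite quadratic form grows in expectation.* Let $s=t\mathbb 1$ with $t\in[2\mu^\circ,\mu]$. Appendix A provides a nonzero $V\succeq0$ and $\rho>1$ with $\mathbb E[C_sVC_s]=\rho V$. Every $C_s(\xi)$ then preserves the kernel of $V$, and by symmetry its range.

Taking differences of realizations shows that this range is preserved by each $f_jf_j^{\sf T}$, and hence by $A$. Since the $f_j$ form a basis, the range contains one of them. Since $f_i^{\sf T}A^{1-\nu}f_j=a_{ij}$ and the graph is connected, it contains all of them. Thus $V\succ0$.

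By compactness, finitely many relatively open sets $O_p\subseteq[s_{\min},\mu]^K$ cover $\{t\mathbb 1:2\mu^\circ\le t\le\mu\}$, with matrices $V_p\succ0$ and a number $\rho_0>1$ such that
$$\mathbb E[C_sV_pC_s]\succeq\rho_0V_p\qquad(s\in O_p).\tag{17}$$

### C. The matrix example

Choose real symmetric matrices $\gamma_1,\dots,\gamma_d$ that square to $I$ and anticommute. The Jordan–Wigner matrices
$$\gamma_r=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(r-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(d-r)}$$
have these properties. Let $\mathbb R^M=(\mathbb R^{2^d})^{\otimes m}$. Replace each $\xi_i$ by $\Xi_i=\pm\gamma_{r_i}$, acting on the $i$-th factor. All signs and indices $r_i$ are uniform and independent.

The $\Xi_i$ are commuting symmetric involutions. Substituting them into the multilinear expansion of a function of $\xi$ therefore respects sums and products. Let agent $j$ sample $S_j=h_j(\Xi)$. This matrix is positive semidefinite, takes finitely many values and has mean $I$, as (5) requires.

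In the coordinates $y=\mathcal A^{-\nu/2}u$, an iteration is $y^+=C_s(\Xi)y$. Put $\phi_p(y)=y^{\sf T}(V_p\otimes I)y$. For $s\in O_p$ and $y\ne0$, we claim that
$$\frac1c\le\frac{\phi_p(y^+)}{\phi_p(y)}\le c,\qquad \mathbb E\log\frac{\phi_p(y^+)}{\phi_p(y)}\ge\log\rho_0-\frac{c'}{\sqrt d},\tag{18}$$
with $c$ and $c'$ independent of $d$, $s$ and $y$.

Diagonalizing the $\Xi_i$ simultaneously writes $C_s(\Xi)$ as a direct sum of matrices $C_s(\xi)$. The first bound follows from their invertibility and compactness.

For the second, let $W_I$ be the multilinear coefficients of $C_s(\xi)V_pC_s(\xi)$, indexed by $I\subseteq\{1,\dots,m\}$. With $\Xi_I=\prod_{i\in I}\Xi_i$,
$$\phi_p(y^+)=y^{\sf T}\big(\mathbb E[C_sV_pC_s]\otimes I_M\big)y+\sum_{I\ne\emptyset}y^{\sf T}(W_I\otimes\Xi_I)y.\tag{19}$$
Fix $i\in I$ and condition on everything except $r_i$. The $d$ possible values $U_r$ of $\Xi_I$ are anticommuting symmetric involutions, so $\|\sum_r\alpha_rU_r\|=\|\alpha\|$. Taking $\alpha_r=z^{\sf T}U_rz$ gives the standard inequality (see [13])
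$$\sum_r(z^{\sf T}U_rz)^2\le\|z\|^4.$$
Hence $\mathbb E|z^{\sf T}\Xi_Iz|\le\|z\|^2/\sqrt d$. Diagonalizing each symmetric $W_I$ shows that the sum in (19) has expected absolute value $O(\phi_p(y)/\sqrt d)$. The logarithm is Lipschitz on $[1/c,\infty)$, so (17) gives the second bound in (18).

Fix $d$ so large that this bound is positive. Choosing first $N$ and then $d$ large enough for both strategies gives one data set that serves both.

### D. The limiting minimizers

**Part (a).** Consider the event $\mu e^{\theta_\infty}\ge2\mu^\circ$. On this event, $\theta_j\ge K\bar\theta\ge K\theta_\infty$ at all times. So $s$ stays in $[s_{\min},\mu]^K$, every transition matrix is invertible, and $y$ never vanishes. Moreover, $s$ eventually stays in one set $O_p$.

For each $p$, define an increment equal to $\log(\phi_p(y^+)/\phi_p(y))$ when $s\in O_p$ and $y\ne0$, and equal to $1$ otherwise. By (18), these increments are bounded and their conditional means are bounded below by a positive constant. By the strong law for bounded martingale differences, their sums tend to $+\infty$ almost surely.

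On the event under consideration this forces $\|y\|\to\infty$, contradicting $u\to0$. The event therefore has probability zero, and $Me^{\theta_\infty}\le2M\mu^\circ/\mu$ almost surely.

**Part (b).** The pooled matrix $\bar S=\frac1K\sum_jS_j$ satisfies
$$\mathbb E\bar S=I,\qquad \mathbb E\bar S^2=\Big(1+\frac{K^2+K-1}{K^2}\Big)I\preceq\frac94I.$$
Let $\mu'\le1/2$ be the step size and $s=\mu'e^\theta\le1/2$. Given the past,
$$\mathbb E\|u^+\|^2\le\Big(1-2s+\frac94s^2\Big)\|u\|^2\le\Big(1-\frac s2\Big)\|u\|^2,\qquad \mathbb E[\theta-\theta^+]=\frac s2\|u\|^2.$$
Thus $\|u\|^2-\theta$ is a nonnegative supermartingale, and $\mathbb E\theta_\infty\ge-\|u_0\|^2$. Jensen's inequality gives $\mathbb E[Me^{\theta_\infty}]\ge Me^{-\|u_0\|^2}$. $\square$
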